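\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\sl Proof.\ \ }}{\hfill$\Box$\par\medskip}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\rfn}{\mathrm{ref}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\cell}[1]{\langle #1\rangle}

\title{Must we repeat what we may forget?\\
The cost of redundancy in iterated belief revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequence of belief revisions is $t$-tolerant if forgetting any $t$ or fewer
of them does not change the doxastic state it produces from the flat state.
Repeating every revision $t+1$ times gives tolerance. For lexicographic
revision nothing is shorter: a state of $N$ classes takes exactly
$(t+1)\lceil\log_2 N\rceil$ revisions. Mixing in natural, restrained, severe,
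plain severe, moderate severe, very radical and full meet revisions saves at
most a lower-order term, provided that $t=N^{o(1)}$. Natural revision used
alone is an exception to the optimality of repetition. It takes $N-1$ revisions
with no tolerance, but only $N+O(N^{3/4})$ to make every single revision
redundant.
\end{abstract}

\section{Introduction}

A disk may fail, and nobody knows which one will. Copying all of them is a
remedy. A single parity disk is a cheaper one, since whatever is lost can be
deduced from the rest.

Beliefs are exposed to the same risk. They result from a history of revisions,
any of which may be forgotten. Liberatore~\cite{Lib24} calls a revision
redundant if its removal does not affect the final doxastic state, and observes
that this may happen by deduction as well as by duplication. He gives an
algorithm that checks redundancy for eight revision operators, and proves the
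check coNP-complete for lexicographic sequences. A later article proves it
$D^p$-hard for heterogeneous sequences from a given initial state~\cite{Lib25}.

These results concern a revision named in advance. The strongest guarantee they
can certify is that every revision is redundant, or every set of at most $t$
revisions. The question of this article is how short a sequence with this
guarantee can be. Repeating each revision $t+1$ times is the analogue of
copying the disks. Is there an analogue of the parity disk?

One of Liberatore's theorems suggests so. The first of a sequence of
lexicographic revisions is redundant exactly when no two models are
distinguished by it alone~\cite{Lib24}. If this condition extended to all
positions, a parity formula would make all revisions redundant, and
erasure-correcting codes would handle larger values of $t$. Sorting networks
point in the same direction. Yao and Yao~\cite{YY85} protect an $n$-input
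network against the loss of any $t$ comparators by adding $t(2n-3)$ of them,
and Piotr\'ow~\cite{Pio04} does so within depth $O(\log n+t)$.

For lexicographic revision, no such saving exists. With natural revision,
protection against one loss is almost free. The following results are proved
for sequences that start from the flat state and produce a state of $N$
classes. Length is the number of revisions, regardless of the size of their
formulae.

\begin{itemize}

\item The shortest $t$-tolerant lexicographic sequence has length exactly
$(t+1)\lceil\log_2 N\rceil$. Repetition is also exactly optimal for each of
moderate severe, severe, very radical, plain severe and full meet revision, on
the states they can produce. This is in Section~\ref{exact}.

\item Every $t$-tolerant sequence of $m$ revisions, mixing the eight operators
in any way, satisfies
\[
m\geq(t+1)\bigl(\log_2 N-5\log_2(m+1)-8\bigr).
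\]
Repetition matches this up to a factor $1+o(1)$ when $t=N^{o(1)}$. This is in
Section~\ref{mixed}.

\item Every state is produced by $N+O(N^{3/4})$ natural revisions, each of
which is redundant. Repetition takes $2N-2$. This is in Section~\ref{natural}.

\end{itemize}

The closest earlier bounds are for $t=0$, where length is governed by the
number of classes: $m$ lexicographic revisions may produce $2^m$ classes, and
$m$ natural revisions at most $m+1$~\cite{Lib23b}. Section~\ref{definitions}
gives the definitions, and Section~\ref{conclusions} lists what remains open.

\section{Definitions}
\label{definitions}

The alphabet is finite, and $W$ is the set of its models. Formulae are
identified with their sets of models. Revising formulae are consistent.
Logarithms are in base two.

A doxastic state is a connected preorder over $W$, written as the list
$C=[C_0,\ldots,C_k]$ of its nonempty equivalence classes, most believed first.
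A model {\em precedes} another, $I<J$, if it is in a strictly earlier class. A
set of models is {\em tied} if it is contained in a class. The flat state is
$[W]$.

The operators are made of three steps: the lexicographic step, the refinement
and the lift. Empty classes are discarded after each.
\begin{eqnarray*}
C\,\lex(P) &=& [C_0\cap P,\ldots,C_k\cap P,\ C_0\setminus P,\ldots,C_k\setminus P]\\
C\,\rfn(P) &=& [C_0\cap P,\ C_0\setminus P,\ldots,C_k\cap P,\ C_k\setminus P]\\
C\,\lift(P) &=& [P,\ C_0\setminus P,\ldots,C_k\setminus P]
\end{eqnarray*}

The next definition gives the usual
operators~\cite{Spo88,Nay94,Bou96,BM06,Rot09} in these terms. It is a variant
of their decomposition by Liberatore~\cite{Lib23a}.

\begin{definition}
\label{operators}
Let $C_i$ be the first class of $C$ that meets $P$. Let $K=C_i\cap P$,
$U=C_0\cup\cdots\cup C_i$ and $U^+=U\cup C_{i+1}$, where $C_{k+1}$ is empty.
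Revising $C$ by $P$ applies the following steps from left to right.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
lexicographic & $\lex(P)$ & natural & $\lift(K)$\\
moderate severe & $\lift(U)\,\lex(P)$ & severe & $\lift(U)\,\lift(K)$\\
very radical & $\lift(W\setminus P)\,\lex(P)$ & plain severe & $\lift(U^+)\,\lift(K)$\\
restrained & $\rfn(P)\,\lift(K)$ & full meet & $\lift(W)\,\lift(K)$
\end{tabular}
\end{center}
\end{definition}

Each revision of a sequence has its own formula and its own operator. The state
a sequence {\em produces} is the result of applying it to the flat state.

\begin{definition}[Tolerance]
A sequence of revisions is $t$-tolerant if every sequence obtained by removing
at most $t$ of its revisions produces the same state as it does.
\end{definition}

In particular, a sequence is $1$-tolerant when each of its revisions is
redundant.

All eight operators are idempotent. After a revision by $P$ the first class is
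contained in $P$. An identical revision then has $K=U=C_0$, and in each case of
Definition~\ref{operators} it returns the same state. Therefore, repeating
every revision $t+1$ times makes a sequence $t$-tolerant. The sequences to be
repeated are the following standard ones.

\begin{lemma}
\label{baseline}
Every state of $N$ classes is produced by $\lceil\log N\rceil$ revisions of any
one kind among lexicographic, moderate severe and restrained. It is produced by
$N-1$ revisions of any one kind among natural, severe and very radical.
\end{lemma}

\begin{proof}
The classes are numbered from zero in binary. Each bit position gives a
formula, the union of the classes where that bit is zero. Lexicographic and
moderate severe revision take them from the least significant, restrained
revision from the most significant. The class numbered zero remains inside the
first class throughout, so the lifts have no effect and the models are sorted
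by their numbers.

For the second claim, the formulae are the unions of the first $j$ classes for
$0<j<N$. Natural and severe revision take them by decreasing $j$, very radical
revision by increasing $j$.
\end{proof}

The lower bounds look at one model from each class of the final state. These
models are named $1,\ldots,N$ in their final order, and an {\em interval}
$[x,y]$ is a set of consecutive ones. The {\em gap} $j$ lies between $j$ and
$j+1$. A formula {\em falls} at this gap if it contains $j$ but not $j+1$, and
{\em rises} if it contains $j+1$ but not $j$.

\section{Exact bounds}
\label{exact}

A code only has to keep its words distinct. A sequence of revisions also has to
keep the models in order, and a formula that falls at two gaps rises somewhere
between them. It pushes those two models the wrong way, which is only
affordable if their order is already fully protected.

\begin{theorem}
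\label{lexbound}
A $t$-tolerant sequence of lexicographic, moderate severe and very radical
revisions that produces $N$ classes has length at least
$(t+1)\lceil\log N\rceil$.
\end{theorem}

\begin{proof}
For these operators, a formula containing $J$ but not $I$ makes $J<I$. A
formula containing both or neither never turns $J\leq I$ into $I<J$. Therefore,
the result $j<j+1$ requires that some formula falls or rises at the gap $j$,
and that the last such formula falls.

The sequence is now read backwards. At each gap, $t+1$ falls are read before
any rise. Otherwise, removing the at most $t$ initial falls would violate the
requirement above. A gap is {\em open} until its $(t+1)$-th fall is read. No
formula rises at an open gap. Consequently, a formula falls at most once in an
interval whose gaps are all open when it is read.

Let $f(Z,r)$ be the total number of falls in the interval $Z$ among the first
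$r$ formulae read. The following invariant holds for $Z=[1,N]$ and $k=r=0$: all
gaps of $Z$ are open after $r$ formulae, and
\[
|Z|\geq N/2^k,\qquad f(Z,r)\leq r-k(t+1).
\]

If $|Z|\geq2$, let the $r'$-th formula be the first that closes a gap of $Z$.
Each formula from the $(r+1)$-th to the $r'$-th falls at most once in $Z$.
Hence only one gap is closed, and $f(Z,r')\leq r'-k(t+1)$. This gap splits $Z$
in two, and accounts for $t+1$ falls. The larger part satisfies the invariant
with $k+1$ and $r'$.

The process ends with $|Z|=1$. At that point $2^k\geq N$ and $r\geq k(t+1)$.
\end{proof}

Severe and very radical revisions add at most one class at a time. No formula
can be responsible for two of these additions.

\begin{theorem}
\label{sevbound}
A $t$-tolerant sequence of severe and very radical revisions that produces $N$
classes has length at least $(t+1)(N-1)$.
\end{theorem}

\begin{proof}
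The spheres of a state are the sets $C_0\cup\cdots\cup C_j$. A formula $Q$
{\em serves} two consecutive spheres $T'\subsetneq T$ if $T\cap Q=T'$.

Every such pair is served by a formula of the sequence that produces the state.
This is proved by induction. A severe revision by $P$ keeps the spheres
containing $U$, discards the others and adds $U\cap P$. The only possible new
pair is served by $P$. After a very radical revision by $P$, the spheres are
$W$ and the nonempty intersections of $P$ with the old spheres. A consecutive
pair is either $P\subsetneq W$, served by $P$, or
$T'\cap P\subsetneq T\cap P$ for a consecutive old pair, served by the formula
that served that pair.

In a $t$-tolerant sequence each of the $N-1$ final pairs is served at least
$t+1$ times, since otherwise all revisions serving it could be removed. A
formula serving $T'\subsetneq T$ contains $T'$, and therefore serves no pair
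inside $T'$. No revision is counted twice.
\end{proof}

With Lemma~\ref{baseline}, these theorems prove repetition exactly optimal for
four operators. Plain severe and full meet revisions produce at most two
classes from the flat state, and two classes obviously take $t+1$ revisions.
Restrained revision, natural revision and arbitrary mixtures are left.

\section{Heterogeneous sequences}
\label{mixed}

\subsection{Summary}

In a heterogeneous sequence, the order of two models is not decided by the last
formula that distinguishes them. The lifted sets depend on the current state,
and therefore on what has been forgotten. A sequence may react to a loss, for
example by tying the affected models and sorting them again by refinements.
Section~\ref{natural} shows that reacting to a loss can indeed save revisions.

The proof counts intervals instead of gaps.

\begin{definition}
A formula $P$ {\em cuts} an interval $Z$ if $P\cap Z$ is a nonempty proper
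initial segment of $Z$.
\end{definition}

A tolerant sequence has to supply about $t+1$ cuts at each place and at each of
about $\log N$ scales. A single formula supplies at most the equivalent of one
scale.

\subsection{Many cuts are needed}

A revision is {\em dominant} if it ends with a lexicographic step, that is, if
it is lexicographic, moderate severe or very radical. A revision cuts an
interval if its formula does.

\begin{lemma}
\label{needed}
Let a $t$-tolerant sequence have length $m$, and let
$1\leq x\leq z\leq y\leq N$. Let $L$ be the set of its dominant revisions that
cut $[x',y]$ for some $x'\in[x,z]$. Let $G$ be a family of disjoint intervals
inside $[x,z]$, each having at least two elements and each cut by at most
$t-|L|$ restrained revisions. Then $|G|\leq2m(t+1)$.
\end{lemma}

\begin{proof}
Assume $|G|>2m(t+1)$. In particular, $G$ is not empty and $|L|\leq t$.

Every revision is written as an optional refinement, two lifts and an optional
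lexicographic step, in this order. Missing lifts are lifts of the empty set. A
removed revision consists of two empty lifts. The lifts are numbered
$1,\ldots,2m$, and the initial state counts as lift $0$, of the set $W$.

A {\em run} is an execution of the sequence without $L$ and without at most
$t-|L|$ restrained revisions. By tolerance, every run ends with
$1<\cdots<N$. In a given run, $\rho(w)$ is the number of the last lift that
contains $w$.

\medskip
\noindent{\em First claim.} If $w\in[x,z]$, then after lift $\rho(w)$ no lift
meets $[w,y]$, and the formula of every lexicographic step is constant on
$[w,y]$. In particular, $\rho$ is nonincreasing on $[x,z]$.

The steps of the run are scanned backwards. Let $E$ comprise the elements of
$[x,y]$ that are in none of the lifts scanned so far. As long as $E$ meets
$[x,z]$, the following is maintained: $E$ is an interval $[x',y]$, and all
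scanned lexicographic steps are constant on $E$. This holds initially.

Under this condition the scanned steps preserve every strict comparison inside
$E$, since refinements always do. If the next step scanned is $\lex(P)$ or
$\lift(P)$, it makes $E\cap P$ precede $E\setminus P$. These comparisons last
until the end, so $E\cap P$ is an initial segment of $E$. A lift therefore
removes an initial segment from $E$. A lexicographic step does not cut $E$
because its revision is not in $L$, and is therefore constant on $E$. The
condition is maintained. The claim follows because $w$ stays in $E$ until lift
$\rho(w)$ is scanned.

\medskip
\noindent{\em Second claim.} If $Z=[e,f]\in G$, $\rho(f)\geq s$, and no
refinement executed after lift $s$ cuts $Z$, then $\rho(e)>s$.

Otherwise, $\rho$ equals $s$ on all of $Z$ by the first claim. Lift $s$ ties
$Z$, and no later lift or lexicographic step changes the order inside $Z$. Some
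later refinement is then not constant on $Z$. The first such refinement
$\rfn(P)$ makes $Z\cap P$ precede $Z\setminus P$ until the end. It therefore
cuts $Z$, a contradiction.

\medskip
The second claim says that removing the cuts of an interval forces a later lift
in it. The removals still to be made are then transferred to an interval on its
left. The following choice ensures that this never increases their number.

A restrained revision is {\em after $s$} if its refinement comes after lift
$s$. All its steps then do. Let $r(Z,s)\in\{0,\ldots,t\}$ be the number of
restrained revisions after $s$ that cut $Z$. Let $G_{2m}=G$. For
$s=2m,\ldots,1$, the family $G_{s-1}$ is obtained from $G_s$ by discarding, for
each value of $r(\cdot,s)$, the leftmost interval with that value. At most
$t+1$ intervals are discarded each time, so $G_0$ is not empty. Every
$Z\in G_{s-1}$ has on its left some $Z'\in G_s$ with $r(Z',s)=r(Z,s)$.

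A number $s\leq2m$ is {\em reachable} if there are a run and an interval
$Z=[e,f]\in G_s$ such that $\rho(f)\geq s$, and the restrained revisions after
$s$ that the run removes are exactly those cutting $Z$. Zero is reachable, by
any interval of $G_0$.

Let $s$ be reachable by such a run and interval. The second claim gives
$s'=\rho(e)>s$. Since $Z\in G_s\subseteq G_{s'-1}$, some
$Z'=[e',f']\in G_{s'}$ on the left of $Z$ has $r(Z',s')=r(Z,s')$. Among the
restrained revisions after $s'$, those cutting $Z'$ are now removed instead of
those cutting $Z$. Their number is the same, so the result is again a run. It
coincides with the old one up to and including lift $s'$, which therefore still
contains $e$. By the first claim, the new run has
$\rho(f')\geq\rho(e)\geq s'$. Hence $s'$ is reachable.

Every reachable number is exceeded by another, but none exceeds $2m$. This is a
contradiction.
\end{proof}

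\subsection{A formula supplies few cuts}

A real number $a\in[0,N)$ stands for the model $\cell{a}=\lfloor a\rfloor+1$.
An interval is described by its place $a$ and its scale $u$, the logarithm of
its length. The parameter $\epsilon$ accounts for the variable left end $x'$ in
Lemma~\ref{needed}. The estimate is an entropy bound, in the spirit of Hansel's
bound on covering a complete graph by bipartite graphs~\cite{Han64}.

\begin{lemma}
\label{area}
For $0\leq\epsilon<1$, let $\Gamma_\epsilon(P)$ be the set of real pairs
$(a,u)$ such that $a\geq0$, $a+2^u<N$, and $P$ cuts $[x',\cell{a+2^u}]$ for
some $x'\in[\cell{a},\cell{a+\epsilon2^u}]$. The area of $\Gamma_\epsilon(P)$
is at most $N/(1-\epsilon)$.
\end{lemma}

\begin{proof}
Let $P$ fall at the gap $p$. Let $\alpha$ be the size of the longest interval
inside $P$ ending at $p$, and $\beta$ that of the longest interval outside $P$
starting at $p+1$. These intervals are disjoint for different falls. The sum of
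$\alpha+\beta$ over all falls is therefore at most $N$.

For a pair $(a,u)$ whose cut is at $p$, let $\xi=p-a$ and $\eta=a+2^u-p$. Then
$\xi>0$ and $0\leq\eta<\beta$. Since $[x',p]$ is inside $P$, it also holds
$a+\epsilon2^u\geq p-\alpha$, which is $\xi\leq\alpha+\epsilon(\xi+\eta)$.
Hence
\[
\xi\leq\gamma,\qquad\mbox{where }\gamma=\frac{\alpha+\epsilon\beta}{1-\epsilon}.
\]
Since $a=p-\xi$ and $u=\log(\xi+\eta)$, the area of these pairs is at most
\[
\int_0^\gamma\!\!\int_0^\beta\frac{d\eta\,d\xi}{(\xi+\eta)\ln2}
=\gamma\log\frac{\gamma+\beta}{\gamma}+\beta\log\frac{\gamma+\beta}{\beta}
\leq\gamma+\beta=\frac{\alpha+\beta}{1-\epsilon}.
\]
The inequality holds because binary entropy is at most one. Summing over the
falls proves the claim.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{mixedbound}
If a $t$-tolerant sequence of $m$ revisions, each of any of the eight kinds,
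produces $N$ classes, then
\[
m\geq(t+1)\bigl(\log N-5\log(m+1)-8\bigr).
\]
\end{theorem}

\begin{proof}
The case $N=1$ is trivial. Otherwise $t+1\leq m$, since removing all revisions
changes the result. Let
\[
\epsilon=\frac1{3(m+1)},\qquad q=\frac{2m(t+1)}{\epsilon},\qquad
h=\log\frac{\epsilon^2N}{2q}.
\]
The number $q$ is an integer. From $2q/\epsilon^2=108\,m(t+1)(m+1)^3$ follows
$h\geq\log N-5\log(m+1)-7$. It is therefore enough to prove $(t+1)h\leq m+1$,
and $h>0$ can be assumed.

The rectangle
\[
0\leq a<(1-\epsilon)N,\qquad \log(2q/\epsilon)\leq u\leq\log(\epsilon N)
\]
has area $(1-\epsilon)Nh$. Each of its points has $a+2^u<N$, and defines
$\delta=\epsilon2^u/(2q)\geq1$ and
\[
x=\cell{a},\qquad z=\cell{a+\epsilon2^u},\qquad y=\cell{a+2^u},
\]
\[
Z_k=[\cell{a+2k\delta},\cell{a+(2k+1)\delta}]\qquad\mbox{for }0\leq k<q.
\]
The intervals $Z_k$ are inside $[x,z]$. Since $\delta\geq1$, they are disjoint
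and have at least two elements each.

Let $L$ be as in Lemma~\ref{needed}, and let $\mu_k$ be the number of
restrained revisions that cut $Z_k$. By that lemma, $|L|+\mu_k\geq t+1$ for all
but at most $2m(t+1)=\epsilon q$ values of $k$. At every point of the
rectangle, therefore,
\[
|L|+\frac1q\sum_{k=0}^{q-1}\mu_k\ \geq\ (1-\epsilon)(t+1).
\]

This inequality is integrated over the rectangle. By Lemma~\ref{area}, a
dominant revision contributes at most $N/(1-\epsilon)$ to the integral of
$|L|$. A restrained revision by $P$ is counted in $\mu_k$ only when
$(a+2k\delta,\log\delta)\in\Gamma_0(P)$. The map from $(a,u)$ to this pair adds
a function of $u$ to $a$ and a constant to $u$. It is injective and preserves
area. The revision thus contributes at most $N$ to the integral of each
$\mu_k$. No revision is both dominant and restrained, so
\[
\frac{mN}{1-\epsilon}\ \geq\ (1-\epsilon)^2(t+1)Nh.
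\]
Since $(1-\epsilon)^3\geq1-3\epsilon=m/(m+1)$, this gives $(t+1)h\leq m+1$.
\end{proof}

By Lemma~\ref{baseline} and repetition, a shortest $t$-tolerant sequence has
$m\leq(t+1)\lceil\log N\rceil$, also when only restrained revisions are
allowed. If $t=N^{o(1)}$, then $\log(m+1)=o(\log N)$.

\begin{corollary}
If $N\to\infty$ and $t\leq N^{o(1)}$, the shortest $t$-tolerant sequence that
produces any given state of $N$ classes has length $(1+o(1))(t+1)\log N$. This
holds both for arbitrary mixtures of the eight operators and for restrained
revisions only.
\end{corollary}

The proof uses only one property of the lifted sets: they do not depend on
later removals. It therefore extends to every operator made of two such lifts,
either preceded by $\rfn(P)$ or followed by $\lex(P)$.

\section{Natural sequences}
\label{natural}

A natural revision adds at most one class. A state of $N$ classes thus takes
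$N-1$ of them, and repetition makes all redundant with $2N-2$. Almost all of
this increase can be avoided.

\begin{theorem}
\label{natbound}
Every state of $N$ classes is produced by a $1$-tolerant sequence of
$N+O(N^{3/4})$ natural revisions.
\end{theorem}

\subsection{Summary}

Natural revision only uses the most believed part of its formula. The rest can
carry a second instruction, which takes effect only if something went wrong.
This is exploited three times.

First, a block of classes is put in order with one revision each, in such a way
that a missing revision is detected two steps later and the work stops. Second,
the revisions meant for later blocks carry the instructions for completing the
stopped one. Which later blocks can do so depends on the parity of the missing
step. Each block has therefore two groups of successors, and the blocks form a
binary tree. Third, the revisions for each tree carry the instructions for what
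the previous tree left undone. After a loss, the sequence keeps working at the
same speed, one tree late.

\subsection{Points and trees}

All formulae are unions of classes of the state to be produced. These classes
are never split, and are called {\em points}. A revision {\em promotes} the set
$K$ it lifts. A point precedes every point that has not been promoted since
before its own last promotion. A list of points is {\em sorted} if all have
been promoted, and their last promotions occur at strictly increasing times
along the list. It suffices to sort a fixed list of all $N$ points, since the
classes can be assigned to it from the least to the most believed.

Two facts are used throughout.

\begin{itemize}

\item A {\em doubled} revision, written twice in a row, acts as a single one
even if a copy is removed.

\item If some point of $A$ precedes all points of $B$, revising by $A\cup B$ is
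the same as revising by $A$. In particular, let $Z$ be tied and precede all of
$B$. A sequence of nonempty subsets of $Z$, each enlarged by a subset of $B$,
then promotes the same sets as the original sequence does from the flat state
over $Z$.

\end{itemize}

Points are assigned to the nodes of a complete binary tree. Every node $v$ has
a set $D(v)$ of {\em data points}, locally named $1,\ldots,g$, and a
{\em sentinel} $s_v$. Leaves have $g=1$. A node of height $h\geq1$ has
$g=2\cdot3^{h-1}$, and four further points named $g+1,\ldots,g+4$. Nodes are
listed in preorder: the root, the first subtree, the second subtree. Data
points are listed by node, and by name within a node.

\begin{definition}
A node is {\em closed} if its sentinel precedes all its data points. It is
{\em intact} if its data points are tied and its sentinel does not precede
them. A tree is {\em orderly} if the nodes in an initial part of its list are
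closed, the list of their data points is sorted, and all other nodes are
intact. It is {\em complete} if it is orderly and all its nodes are closed.
\end{definition}

An orderly tree is complete exactly when its last node is closed. The revision
$D(v)\cup\{s_v\}$ tells the two conditions apart without altering them. If $v$
is closed, it promotes only $s_v$. If $v$ is intact, it promotes all of $D(v)$,
possibly with $s_v$.

\subsection{The sequence of a tree}

The sequence $H(v)$ of a leaf is $\{1\},\{s_v\}$, both doubled.

Let $v$ have children $v_1$ and $v_2$, and let $Z_1$ and $Z_2$ be the sets of
all points of their subtrees. Let $w$ be the last node of the first subtree.
Let $X_j=\{j\}$ for $j\leq g+4$, $X_{g+5}=Z_1$ and $X_{g+6}=Z_2$. Three
families of sets are used:
\begin{eqnarray*}
\Theta_j &=& X_j\cup X_{j+2}\cup X_{j+4}\cup\cdots
  \qquad\mbox{(indexes up to $g+6$)},\\
F_j &=& \Theta_j\cup\{1,\ldots,j-3\},\\
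R_i &=& \{i,i+2,i+4,\ldots\}\cap\{1,\ldots,g\}\mbox{ if }i\leq g,
  \qquad R_i=\{g\}\mbox{ if }i>g.
\end{eqnarray*}
Since $g$ is even, $Z_1$ goes with the odd points and $Z_2$ with the even ones.
The sequence $H(v)$ has six parts.

\begin{enumerate}

\item $F_1,\ldots,F_{g+6}$, all doubled except $F_3,\ldots,F_g$.

\item $\{1,3,\ldots,g+1\}$, then $\{2,4,\ldots,g+2\}$, then $\{g+3,g+4\}$, all
doubled.

\item $H(v_1)$, with $\{g+3\}\cup R_i$ added to its $i$-th formula.

\item $Z_2$, then $\{g+4\}$, then $D(w)\cup\{s_w\}$, then $Z_2\cup D(w)$, each
with $\{g,g+3\}$ added, all doubled.

\item $H(v_2)$, with $\{g+4\}\cup R_i$ added to its $i$-th formula.

\item $\{s_v\}$, doubled.

\end{enumerate}

Let $d_h$ be the number of data points of a tree of height $h$, and $\ell_h$
the length of its sequence. They satisfy $d_0=1$, $\ell_0=4$,
$d_h=g+2d_{h-1}$ and $\ell_h=g+30+2\ell_{h-1}$, where $g=2\cdot3^{h-1}$. Hence
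\begin{equation}
\label{sizes}
d_h=2\cdot3^h-2^h,\qquad \ell_h=d_h+33\cdot2^h-30.
\end{equation}
In particular $\ell_{h-1}\geq g$, so that each of Parts 3 and 5 goes through
all of $R_1,\ldots,R_g$. The tree has fewer than $6\cdot2^h$ points that are
not data.

\begin{lemma}
\label{tree}
From the flat state over the points of the tree rooted at $v$, the sequence
$H(v)$ leaves the tree complete. With any one revision removed, it leaves the
tree orderly.
\end{lemma}

\begin{proof}
The proof is by induction on the height. The claim is clear for a leaf.

As long as none of $F_3,\ldots,F_g$ is removed, the state after $F_j$ for
$j\geq2$ is
\begin{equation}
\label{chain}
[\Theta_j,\ \Theta_{j-1},\ \{j-2\},\ldots,\{1\},\ \{s_v\}].
\end{equation}
This is immediate for $j=2$. The next formula $F_{j+1}$ misses $\Theta_j$, and
meets $\Theta_{j-1}$ in $\Theta_{j+1}$. It promotes this set and leaves $j-1$
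behind.

\medskip
\noindent{\em First case: none of $F_3,\ldots,F_g$ is removed.} Part 1 sorts
the data of $v$. Part 2 promotes $g+1$, $g+2$ and $g+4$, giving
\[
[\{g+4\},\{g+2\},\{g+1\},\ Z_2,\ Z_1,\ \{g+3\},\ \{g\},\ldots,\{1\},\ \{s_v\}].
\]
The set $Z_1$ is tied and precedes everything added in Part 3. This part acts
as $H(v_1)$, and leaves the first subtree orderly by induction.

The additions $g$ and $g+3$ have no effect in Part 4, since all its other
points precede them. Its first two revisions promote $Z_2$ and then $g+4$. The
sequel depends on $w$.

If $w$ is closed, the first subtree is complete. The third revision promotes
only $s_w$. The set $Z_2$ still precedes $D(w)$, and the fourth revision
promotes it. Part 5 then acts as $H(v_2)$, and leaves the second subtree
orderly.

If $w$ is intact, the third revision promotes $D(w)$, possibly with $s_w$, and
the fourth promotes $D(w)$ again. The point $g+4$ still precedes $Z_2$ and
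$D(v)$. Part 5 promotes only $g+4$. The set $Z_2$ stays tied, so all nodes of
the second subtree are intact.

Part 6 closes $v$. The last promotions of the data of closed nodes are in
Part~1 for $v$, in Part~3 for the first subtree and in Part~5 for the second.
The whole tree is therefore orderly. If nothing is removed, both subtrees are
complete by induction, and so is the tree.

\medskip
\noindent{\em Second case: $F_x$ is removed, with $3\leq x\leq g$.} No other
revision is missing. The state before $F_{x+1}$ is (\ref{chain}) with $j=x-1$.
The formula $F_{x+1}$ promotes $\Theta_{x+1}$, leaving $\{x-1\}$ as the second
class. The formula $F_{x+2}$ misses $\Theta_{x+1}$ and contains $x-1$, which it
promotes. All later formulae of Part 1 contain $x-1$ and change nothing. This
part ends in
\[
[\{x-1\},\ \Theta_{x+1},\ \Theta_{x-2},\ \{x-3\},\ldots,\{1\},\ \{s_v\}].
\]

One of the first two revisions of Part 2 promotes $x-1$. The other promotes all
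of $\Theta_{x-2}$ except a remainder $Y$. The third promotes the one of $g+3$
and $g+4$ that is in $\Theta_{x+1}$. Namely:
\begin{itemize}
\item if $x$ is odd, $Y=Z_1\cup\{g+3\}$ and the first class becomes $\{g+4\}$;
\item if $x$ is even, $Y=Z_2\cup\{g+4\}$ and the first class becomes $\{g+3\}$.
\end{itemize}
Either way, the points $x-2,\ldots,g$ precede $Y$, which precedes
$1,\ldots,x-3$.

From this state, the revisions $R_1,R_2,\ldots$, each enlarged by a subset of
$Y$, sort the data of $v$. Indeed, every $R_i$ contains $g-1$ or $g$, so the
additions from $Y$ have no effect. For $i<x$, the promoted set is $R_{x-2}$ if
$i$ has the parity of $x$, and $\{x-1\}$ otherwise. For $i\geq x$, the set
$R_i$ is tied and is promoted whole. Each point $i$ with $x-2\leq i<g$ is thus
last promoted by $R_i$, and $g$ after all of them. The points $1,\ldots,x-3$
were sorted in Part 1 and are not promoted again. The first two classes at the
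end are $\{g\}$ and $\{g-1\}$.

If $x$ is odd, Part 3 is such a sequence. Part 4 changes nothing, as its
formulae contain $g$. Part 5 promotes $g-1$ and $g$ in turn and ends with $g$,
which keeps the data sorted.

If $x$ is even, Parts 3 and 4 change nothing, as their formulae contain $g+3$.
Part 5 is then such a sequence.

For both parities, Part 6 closes $v$. Each of $Z_1$ and $Z_2$ is still tied, so
all other nodes are intact. The tree is orderly.
\end{proof}

\subsection{Joining the trees}

The {\em replay} of a tree goes through its nodes in preorder. For a node $v$,
it revises by $\{j,\ldots,g\}\cup\{s_v\}$ for $j=1,\ldots,g$. If $v$ is closed,
this promotes only $s_v$. If $v$ is intact, the $j$-th revision promotes
$\{j,\ldots,g\}$, possibly with $s_v$. The replay of an orderly tree therefore
leaves all its data sorted, and promotes no data point of a closed node. Its
length $d_h$ is extended to $\ell_h$ by repeating its last formula.

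\medskip
\noindent{\sl Proof of Theorem~\ref{natbound}.\ \ }
Repetition covers bounded values of $N$, so $N$ is assumed large. Let $h$
satisfy $3^h\leq N^{3/4}<3^{h+1}$. The points are distributed into as many
trees $T_1,\ldots,T_Q$ of height $h$ as possible, with $O(3^h)$ points left
over. The symbol $T_q$ also denotes the set of all points of the tree.

The first stage of the sequence is the sequence $H$ of $T_1$. For
$q=2,\ldots,Q$, stage $q$ comprises:
\begin{itemize}
\item[(a)] $T_q$, doubled;
\item[(b)] $D(v)\cup\{s_v\}$ for every node $v$ of $T_{q-1}$, doubled;
\item[(c)] $T_q\cup D(w)$, where $w$ is the last node of $T_{q-1}$, doubled;
\item[(d)] the sequence $H$ of $T_q$, with the $i$-th formula of the replay of
$T_{q-1}$ added to its $i$-th formula.
\end{itemize}
The stages are followed by the replay of $T_Q$. Last come doubled singletons,
one for each point that is not a data point, in a fixed order.

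With at most one removal, the following holds after stage $q$. The tree $T_q$
is orderly, and is complete if nothing has been removed so far. The data of
$T_1,\ldots,T_{q-1}$, followed by the data of the closed nodes of $T_q$, form a
sorted list. No point of a later tree has been promoted.

Lemma~\ref{tree} proves this for $q=1$. In stage $q\geq2$, part (a) promotes
all of $T_q$. Part (b) then promotes the sentinel of every closed node of
$T_{q-1}$ and the data of every intact one.

If $T_{q-1}$ is complete, (b) promotes no data point, and (c) promotes $T_q$.
Part (d) acts as the sequence $H$ of $T_q$, and Lemma~\ref{tree} applies.

Otherwise, the removal has already occurred and $w$ is intact. Part (c)
promotes $D(w)$. Every formula of the replay contains a point promoted in (b),
and this point precedes $T_q$. Part (d) acts as the replay of $T_{q-1}$, with
nothing removed, and sorts the rest of its data. The set $T_q$ stays tied, so
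this tree is orderly with no closed node. The condition holds in both cases.

If $T_Q$ is complete after stage $Q$, its replay promotes only sentinels,
whether or not a revision is removed from it. If it is not, the replay is
executed in full. Either way all data points end up sorted, and the doubled
singletons extend the sorted list to all points. The resulting state does not
depend on the removal.

By (\ref{sizes}), each stage has length $d_h+O(2^h)$. The final replay and the
singletons have length $O(3^h+Q2^h)$. Since $Qd_h\leq N$ and $d_h\geq3^h$, the
total is at most
\[
N+O\bigl(N(2/3)^h+3^h\bigr).
\]
From $2^3<3^2$ follows $(2/3)^h\leq3^{-h/3}=O(N^{-1/4})$. The length is at most
$N+O(N^{3/4})$.\hfill$\Box$
\medskip

Every revision of this sequence passes the redundancy check. Yet only
$O(N^{3/4})$ of them can be forgotten together, since $N-1$ are necessary.

If each revision of a $1$-tolerant sequence is repeated $r$ times, $2r-1$
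removals erase at most one group of copies. This improves on the length
$(t+1)(N-1)$ of plain repetition for every $t\geq1$, when $N$ is large.

\begin{corollary}
Every state of $N$ classes is produced by a $t$-tolerant sequence of at most
$\lceil(t+1)/2\rceil\,\bigl(N+O(N^{3/4})\bigr)$ natural revisions.
\end{corollary}

\section{Conclusions}
\label{conclusions}

Deduction may make a given revision redundant. Whether it can make all of them
redundant more cheaply than duplication depends on the operator. From the flat
state, it saves nothing for six of the eight operators. For restrained revision
and for arbitrary mixtures it saves at most a lower-order term when
$t=N^{o(1)}$. For natural revision and $t=1$ it saves almost the entire cost.

Several questions remain. The exact length for restrained and heterogeneous
sequences is not determined, and Theorem~\ref{mixedbound} gives no information
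once $t$ reaches $N^{1/5}$. For natural revision, the term $O(N^{3/4})$ is not
claimed optimal. It is also open whether $N+o(N)$ natural revisions can
tolerate two losses: the construction above leaves its repairs unprotected.

Length is not the only measure of memory. The lower bounds hold however large
the formulae are, but the saving of Section~\ref{natural} is only in their
number. Whether a similar saving is possible in their total size, or with Horn
formulae only, is left open.

\begin{thebibliography}{Lib23b}

\bibitem[BM06]{BM06}
R.~Booth and T.~Meyer.
Admissible and restrained revision.
{\em Journal of Artificial Intelligence Research}, 26:127--151, 2006.

\bibitem[Bou96]{Bou96}
C.~Boutilier.
Iterated revision and minimal change of conditional beliefs.
{\em Journal of Philosophical Logic}, 25:263--305, 1996.

\bibitem[Han64]{Han64}
G.~Hansel.
Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une
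fonction bool\'eenne sym\'etrique de $n$ variables.
{\em Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 258:6037--6040,
1964.

\bibitem[Lib23a]{Lib23a}
P.~Liberatore.
Mixed iterated revisions: rationale, algorithms, and complexity.
{\em ACM Transactions on Computational Logic}, 24(3), 2023.
Preprint arXiv:2104.03571.

\bibitem[Lib23b]{Lib23b}
P.~Liberatore.
Representing states in iterated belief revision.
arXiv:2305.09200, 2023.

\bibitem[Lib24]{Lib24}
P.~Liberatore.
Can we forget how we learned? Doxastic redundancy in iterated belief revision.
arXiv:2402.15445, 2024.

\bibitem[Lib25]{Lib25}
P.~Liberatore.
Forgetting in short and heterogeneous sequences of belief revisions.
arXiv:2504.13986, 2025.

\bibitem[Nay94]{Nay94}
A.~Nayak.
Iterated belief change based on epistemic entrenchment.
{\em Erkenntnis}, 41:353--390, 1994.

\bibitem[Pio04]{Pio04}
M.~Piotr\'ow.
Depth optimal sorting networks resistant to $k$ passive faults.
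{\em SIAM Journal on Computing}, 33(6), 2004.

\bibitem[Rot09]{Rot09}
H.~Rott.
Shifting priorities: simple representations for twenty-seven iterated theory
change operators.
In {\em Towards Mathematical Philosophy}, pages 269--296. Springer, 2009.

\bibitem[Spo88]{Spo88}
W.~Spohn.
Ordinal conditional functions: a dynamic theory of epistemic states.
In {\em Causation in Decision, Belief Change, and Statistics}, pages 105--134.
Kluwer, 1988.

\bibitem[YY85]{YY85}
A.~C. Yao and F.~F. Yao.
On fault-tolerant networks for sorting.
{\em SIAM Journal on Computing}, 14(1):120--128, 1985.

\end{thebibliography}

\end{document}
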